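# Bootstrapping tail statistics at a quantile-driven threshold: selected sample fraction, Hill estimator, and confidence intervals for high quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A confidence interval for a high quantile of a heavy-tailed distribution depends on the number $k$ of upper order statistics used. We study the full-sample bootstrap when $k$ is chosen by the rule of Danielsson, Ergun, de Haan and de Vries, which minimizes the maximum distance between observed and fitted Pareto quantiles. We assume independent observations, second-order regular variation with $\rho<0$, and a Hill bias that keeps one sign over the range searched. First, if the search runs from a fixed integer to a fixed fraction of the sample size $n$, then the selected $k$ either stays bounded or equals $n(\log n)^{1/\rho+o(1)}$, each with positive probability. The Hill estimator is then inconsistent, and the limiting coverage of the percentile interval is bounded away from one, uniformly in the nominal level. Second, if the search is confined to a widening range of intermediate values with negligible bias, then the selected $k$ has an arcsine limit law and the standardized error has a signed Rayleigh limit law. The nominal 95% interval then has limiting coverage 85.35%. In this second setting, repeating the selection in each resample caps the limiting coverage at $1-\exp(-2^{1/\gamma})$, where $\gamma$ is the tail index, whereas an explicit change of the percentile levels restores the nominal coverage.

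*Keywords:* Arcsine law; Full-sample bootstrap; High quantile; Hill estimator; Post-selection inference; Threshold selection

## 1 Introduction

An insurer who must report the claim size exceeded once in a thousand cases needs an interval for a high quantile. For heavy-tailed data, the usual estimate comes from a Pareto tail fitted to the $k$ largest observations. In practice $k$ is chosen from the same data, and the interval is computed as if $k$ had been fixed in advance. This paper determines the consequences for one well-known way of choosing $k$.

The bootstrap fails for the sample maximum (Angus 1993), but Litvinova and Silvapulle (2018, 2020) and de Haan and Zhou (2024) showed that the full-sample bootstrap works for tail statistics. The resulting intervals are justified when $k$ is nonrandom, tends to infinity, and grows slowly enough for the bias to be negligible. Litvinova and Silvapulle (2018, Section 4) also tried choosing $k$ by the quantile-driven rule of Danielsson *et al.* (2016). They found it satisfactory only for the Fréchet distribution, and set it aside. Their experiment suggests the question studied here: *which $k$ does this rule select, and how often does the percentile interval cover at that $k$?*

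The evidence on the rule has been numerical. Its authors support it by simulation, while Murphy *et al.* (2025) found that it compared poorly with other methods; Belzile and Davison (2026) survey the field. Limit theory is available for the rule of Clauset *et al.* (2009), which compares distribution functions instead of quantiles. Drees *et al.* (2020) analysed that rule through a limiting minimization problem, an approach that we also take, and Bhattacharya *et al.* (2020) proved its consistency. The latter authors asked whether minimizing a quantile distance, which they wrote in a normalized form, is also consistent. They also noted that confidence intervals after such a selection remain an open problem. We know of no limit theorem for the rule of Danielsson *et al.*, or for a bootstrap interval based on it.

We obtain three sets of results, under the second-order and bias conditions of Section 2. First, when the search starts at a fixed integer and extends to a fraction of the sample, the selected $k$ either stays bounded or is within a power of $\log n$ of $n$. Neither alternative is covered by the existing bootstrap theory. Second, restricting the search to values that are covered by that theory does not validate the interval. The rule then selects the highest or the lowest point on a plot of quantile estimates against $k$, and we derive the resulting limit laws and coverage. Third, for this restricted search, we show that reselecting $k$ in each resample also fails, and we construct two percentile intervals with the correct limiting coverage.

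## 2 Notation and preliminaries

Let $X_1,\ldots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\cdots\le X_{n,n}$. Let $U(t)=F^{\leftarrow}(1-1/t)$ and $x_{p_n}=U(1/p_n)$. The estimators of Hill (1975) and Weissman (1978) are

$$
\hat\gamma_k=k^{-1}\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \hat x_k=X_{n-k,n}\,d_k^{\hat\gamma_k},\qquad d_k=\frac{k}{np_n}.
$$

We treat the two together. Thus $(\theta,\hat\theta_k,e_k)$ denotes either

$$
(\gamma,\ \hat\gamma_k,\ \hat\gamma_k-\gamma)\qquad\text{or}\qquad \big(x_{p_n},\ \hat x_k,\ \log(\hat x_k/x_{p_n})/\log d_k\big).
$$

The *quantile-driven rule* selects the smallest minimizer $\hat k$, over $k_1\le k\le k_2$, of

$$
D_n(k)=\max_{1\le j\le T}|X_{n-j,n}-q_k(j)|,\qquad q_k(j)=X_{n-k+\iota,n}\,(k/j)^{\hat\gamma_k}. \tag{1}
$$

Here $\iota\in\{0,1\}$ specifies the order statistic at which the fitted curve is anchored; the results hold for both conventions. Statistics that involve the logarithm of a nonpositive number may be defined arbitrarily.

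**Condition A.**

(A.1) For some $\gamma>0$, $\rho<0$, and a function $A(t)\to0$ of constant sign $\sigma\in\{-1,1\}$,
$$
\{U(tx)/U(t)-x^\gamma\}/A(t)\to x^\gamma(x^\rho-1)/\rho\quad\text{as }t\to\infty\qquad(x>0).
$$

(A.2) For some $\tau\in(0,1)$ and $t_0\in(1,1/\tau)$, the function $U$ is positive and continuous on $[t_0,\infty)$, and
$$
\beta(u):=\int_0^1\log\frac{U\{1/(uy)\}}{U(1/u)}\,dy-\gamma\ne0\qquad(0<u\le\tau).
$$

(A.3) The nonrandom integers $1\le k_1\le k_2\le T\le\tau n$ satisfy $k_2/k_1\to\infty$ and $k_1^{1/2}A(n/k_1)\to0$.

(A.4) Either $k_1$ is fixed and $np_n=O(1)$, or $k_1\to\infty$ and $np_n=o(k_1)$.

The function $\beta$ is the population bias of the Hill estimator at sample fraction $u$. As $u\downarrow0$ we have $\beta(u)\sim A(1/u)/(1-\rho)$. Hence (A.2) holds for all small $\tau$ whenever $U$ is eventually continuous.

We call the search *wide* if $\liminf k_2/n>0$, and *narrow* if $k_2/n\to0$ and $k_2^{1/2}A(n/k_2)\to0$. The rule is normally run with $k_1$ fixed and a wide search. If $k_1\to\infty$ and the search is narrow, then every nonrandom sequence in $[k_1,k_2]$ satisfies the growth conditions under which the bootstrap is known to be valid.

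A star denotes a statistic computed from a resample of size $n$, and $P^*$ denotes probability conditional on the sample. The percentile interval $I(\alpha)$ has as endpoints the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\theta^*_{\hat k}$ under $P^*$. The interval $I_r(\alpha)$ is defined in the same way from $\hat\theta^*_{\hat k^*}$, so that $k$ is reselected in each resample.

Let $\{\Gamma_j\}$ and $\{\Gamma_j'\}$ be the arrival times of two independent Poisson processes with unit rate. Following the construction of Csörgő and Mason (1989), we realize the sample and the resample as

$$
X_{n-j+1,n}=U(\Gamma_{n+1}/\Gamma_j),\qquad X^*_{n-j+1,n}=U(\Gamma_{n+1}/\Gamma_{N_{n,j}}),\qquad N_{n,j}=\lceil n\Gamma'_j/\Gamma'_{n+1}\rceil. \tag{2}
$$

Almost sure statements refer to this construction, and they imply the corresponding limits in distribution.

The limiting form of (1) is

$$
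\Delta(c,g)=\sup_{j\ge1}|a_j-cj^{-g}|,\qquad a_j=\Gamma_{j+1}^{-\gamma}.
$$

Let $J$ maximize $|a_j-j^{-\gamma}|$, let $S$ be the sign of $a_J-J^{-\gamma}$, and let $C$ minimize $\Delta(c,\gamma)$ over $c>0$. Put

$$
H_k=k^{-1}\sum_{i=1}^k\log(\Gamma_{k+1}/\Gamma_i),\qquad g_k=\gamma H_k,\qquad c_k=\Gamma_{k+1-\iota}^{-\gamma}\,k^{g_k}.
$$

When $k_1$ is fixed, let $K$ minimize $\Delta(c_k,g_k)$ over $k\ge k_1$, and define the event

$$
B=\{S=\sigma,\ \Delta(C,\gamma)<\Delta(c_K,g_K)\}.
$$

Lemma A.3 shows that $J$, $C$ and $K$ exist and are unique, almost surely.

## 3 The selected threshold and the coverage of the full-sample bootstrap

We begin with a search that starts at a fixed integer.

**Theorem 1.** *Suppose that Condition A is satisfied and $k_1$ is fixed.*

*(a) If the search is narrow then, almost surely, $\hat k=K$ for all large $n$ and $\hat\gamma_{\hat k}\to g_K\ne\gamma$.*

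*(b) If the search is wide then $0<P(B)<1$. The conclusion of (a) holds almost surely outside $B$. Almost surely on $B$,*

$$
\beta(\hat k/n)\log n\to\log C,\qquad \hat k=n(\log n)^{1/\rho+o(1)},\qquad e_{\hat k}\log n\to\log C\ne0. \tag{3}
$$

*(c) If the search is wide then $\limsup_n P\{\theta\in I(\alpha)\}\le1-P(B)$ for every $\alpha\in(0,1)$.*

Thus the Hill estimator at $\hat k$ is inconsistent. On $B$ it does converge to $\gamma$, but too slowly for extrapolation: if $np_n$ has a positive finite limit, then (3) gives $\hat x_{\hat k}/x_{p_n}\to C\ne1$. On this event the rule takes just enough bias to make the fitted curve match the random fluctuation of the few largest observations.

A natural remedy is to exclude small values of $k$. For the next two results, let $\mathcal E$ be the whole sample space if the search is narrow, and let $\mathcal E=\{S=-\sigma\}$ if it is wide. In the latter case $0<P(\mathcal E)<1$.

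**Theorem 2.** *Suppose that Condition A is satisfied, $k_1\to\infty$, and the search is narrow or wide. Then, conditionally on $\mathcal E$,*

$$
\big(S,\ k_1/\hat k,\ \hat k^{1/2}e_{\hat k}/\gamma\big)\to(S,\ V,\ SR)\quad\text{in distribution},
$$

*where $S$, $V$ and $R$ are independent, and*

$$
P(V\le y)=(2/\pi)\arcsin y^{1/2}\quad(0\le y\le1),\qquad P(R>r)=e^{-r^2/2}\quad(r\ge0).
$$

*Outside $\mathcal E$, (3) holds almost surely.*

On $\mathcal E$, the order of $\hat k$ is therefore set by the lower search limit and does not adapt to $F$. Near the minimizer, the maximum in (1) is attained at the single index $J$. Minimizing $D_n(k)$ then amounts to maximizing $Sq_k(J)$, that is, to seeking the largest estimation error in the direction $S$.

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 3.** *Suppose that the conditions of Theorem 2 are satisfied. Then*

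$$
P\{\theta\in I(\alpha)\}\to P(\mathcal E)\,\{1-\exp(-z^2/2)\}\qquad(0<\alpha<1).
$$

Reselection in each resample is a common way of allowing for threshold uncertainty; Murphy *et al.* (2025) use it with a different rule. To describe its effect here, define $S^*$ in the same way as $S$, with $a_j$ replaced by

$$
a_j^*=\Gamma_{\lceil\Gamma'_{j+1}\rceil}^{-\gamma}.
$$

Let $w=P(S^*=-1\mid\Gamma_1,\Gamma_2,\ldots)$. The distribution of $w$ depends only on $\gamma$.

**Theorem 4.** *Suppose that the conditions of Theorem 2 are satisfied. Then $P^*(\hat\theta^*_{\hat k^*}\le\theta)\to w$ in probability. If $w$ has no atom at $\alpha/2$ or $1-\alpha/2$, then*

$$
P\{\theta\in I_r(\alpha)\}\to P(\alpha/2<w<1-\alpha/2).
$$

*For every $\alpha\in(0,1)$,*

$$
\limsup_n P\{\theta\in I_r(\alpha)\}\le1-\exp(-2^{1/\gamma}).
$$

Asymptotically, whether $I_r(\alpha)$ covers is decided by the extreme order statistics alone.

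The limit in Theorem 2 can be used for inference, because $R$ is free of unknown parameters and $S$ can be estimated. Let $\hat S$ be the sign of the residual $X_{n-j,n}-q_{\hat k}(j)$ of largest absolute value. Put

$$
\alpha'=2\big[1-\Phi\{(-2\log\alpha)^{1/2}\}\big],\qquad r_1=\{-2\log(1-\alpha/2)\}^{1/2},\qquad r_2=\{-2\log(\alpha/2)\}^{1/2}.
$$

Let $I_s(\alpha)$ be the interval between the quantiles of $\hat\theta^*_{\hat k}$ at levels $\Phi(-\hat Sr_1)$ and $\Phi(-\hat Sr_2)$.

**Proposition 1.** *Suppose that Condition A is satisfied, $k_1\to\infty$, and the search is narrow. Then the coverage probabilities of $I(\alpha')$ and $I_s(\alpha)$ both tend to $1-\alpha$. The interval $I_s(\alpha)$ misses on each side with limiting probability $\alpha/2$.*

## 4 Examples

**Fréchet and Student distributions.** For the Fréchet distribution, $U(t)/t^\gamma=\{-t\log(1-1/t)\}^{-\gamma}$ is strictly increasing. For the $t_\nu$ distribution with density $f$,

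$$
x^\nu\{1-F(x)\}=\int_1^\infty x^{\nu+1}f(xy)\,dy
$$

is strictly increasing in $x>0$, and hence $U(t)/t^{1/\nu}$ is strictly increasing for $t>2$. In both cases $\beta>0$, so that (A.2) holds for every $\tau<1/2$, with $\sigma=1$.

For the Fréchet distribution, $\rho=-1$ and $\beta(u)\sim\gamma u/4$, so that on $B$

$$
\hat k\sim\frac{4n\log C}{\gamma\log n}.
$$

For $t_\nu$ we have $\rho=-2/\nu$, and $\hat k$ is of order $n/(\log n)^{\nu/2}$ on $B$. The rule is inconsistent for both families. In particular, the good performance reported for the Fréchet distribution cannot persist as $n$ grows.

**Numerical values.** The following limits apply to a narrow search with $k_1\to\infty$. Lengths are on the scale of $\hat k^{1/2}e_{\hat k}/\gamma$.

| $1-\alpha$ | 90% | 95% | 99% |
|---|---|---|---|
| Coverage of $I(\alpha)$ | 74.15% | 85.35% | 96.38% |
| Corrected level $1-\alpha'$ | 96.81% | 98.56% | 99.76% |
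| Length of $I(\alpha)$ | 3.29 | 3.92 | 5.15 |
| Length of $I(\alpha')$ | 4.29 | 4.90 | 6.07 |
| Length of $I_s(\alpha)$ | 2.13 | 2.49 | 3.16 |

At these levels, the valid interval $I_s(\alpha)$ is shorter than the invalid interval $I(\alpha)$. It uses the direction of the selection error, and it excludes the point estimate with probability tending to one.

The bound in Theorem 4 is $0.932$ at $\gamma=0.7$ and $0.865$ at $\gamma=1$. For $\sigma=1$ and $k_1\ge2$, the bound $1-P(B)$ in Theorem 1 tends to $2/e\approx0.736$ as $\gamma\to\infty$ (Lemma A.4).

**Scope.** These numbers are limits, and we report no simulations. Some remainders in the proofs decrease only logarithmically, so the approximations may be rough at moderate sample sizes. We do not treat $\rho=0$, distances other than (1), or reselection with $k_1$ fixed.

## 5 Supplementary Materials

All proofs are given in the Supplementary Materials, which follow the references.

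---

# Supplementary Materials

## 1 Some known results on partial sums and Brownian motion

By Rényi's representation, the variables $\xi_i=i\log(\Gamma_{i+1}/\Gamma_i)$ are independent standard exponentials, and $H_k=k^{-1}\sum_{i\le k}\xi_i$. Let $H_k'$ be defined in the same way from $\{\Gamma'_j\}$.

Let $\eta_1,\eta_2,\ldots$ be independent and identically distributed with mean zero and variance $v$. We use the law of the iterated logarithm and the following three results.

**Theorem A.1** (Billingsley 1968, Section 16). *As $l\to\infty$, the process $l^{-1/2}\sum_{i\le lt}\eta_i$ converges weakly on compact intervals to $v^{1/2}W(t)$, where $W$ is a standard Brownian motion. The convergence holds jointly with any fixed random variable on the same probability space, and $W$ is independent of that variable.*

**Theorem A.2** (Hájek and Rényi 1955). *If $\omega_k$ is positive and nonincreasing for $k\ge l$, then*

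$$
P\Big(\sup_{k\ge l}\omega_k\Big|\sum_{i\le k}\eta_i\Big|>x\Big)\le vx^{-2}\Big(l\omega_l^2+\sum_{k>l}\omega_k^2\Big).
$$

**Theorem A.3** (Lévy; see Karatzas and Shreve 1991, Section 2.8). *A standard Brownian motion on $[0,1]$ attains its maximum $Y$ at a unique time $V$. The density of $(V,Y)$ is*

$$
\pi^{-1}y\,t^{-3/2}(1-t)^{-1/2}e^{-y^2/(2t)}\qquad(0<t<1,\ y>0).
$$

A change of variables shows that $V$ and $R=Y/V^{1/2}$ are independent, with the distributions stated in Theorem 2.

## 2 Some results on extreme value theory

Under (A.1), $|A|$ is regularly varying with index $\rho$, and there is a constant $\kappa>0$ such that

$$
U(t)=\kappa t^\gamma e^{\psi(t)},\qquad \psi(t)\sim A(t)/\rho. \tag{S.1}
$$

This is Theorem B.2.2 of de Haan and Ferreira (2006), applied to $\sigma\{\log U(t)-\gamma\log t\}$. The uniform convergence theorem gives $\psi(tx)/\psi(t)\to x^\rho$ uniformly for $x\ge1/2$. Consequently,

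$$
\beta(u)=\int_0^1\psi\{1/(uy)\}\,dy-\psi(1/u)\sim\frac{\rho}{1-\rho}\,\psi(1/u)\sim\frac{A(1/u)}{1-\rho}\qquad(u\downarrow0). \tag{S.2}
$$

By (A.2), $\beta$ is continuous and has sign $\sigma$ on $(0,\tau]$. Write $b_k=\beta(k/n)$.

Since $|A(t)|\ge t^{\rho-1}$ for large $t$, (A.3) implies that $k_1\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$. For a narrow search, (S.2) gives

$$
\max_{k\le k_2}|b_k|\log k=o(k_2^{-1/2}\log k_2). \tag{S.3}
$$

## 3 Preliminary lemmas

Condition A is assumed throughout. Most of the arguments apply to both the sample and the resample. Let $G_j=\Gamma_j$ for the sample and $G_j=\Gamma_{N_{n,j}}$ for the resample, and put

$$
H_{n,k}=k^{-1}\sum_{i\le k}\log(G_{k+1}/G_i).
$$

When a lemma is applied to the resample, the symbols $X_{j,n}$, $\hat\gamma_k$, $\hat k$, $a_j$, $J$, $S$, $C$ and $\mathcal E$ stand for their starred versions. The error $e_k^*$ is always measured from the true $\theta$.

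**Lemma A.1.** *Almost surely, uniformly in $n$, $j\le n$ and $k<n$,*

$$
\log(\Gamma_{N_{n,j}}/j)=\log(\Gamma_j/j)+\log(\Gamma_j'/j)+\log(n/\Gamma'_{n+1})+O(j^{-2/3}), \tag{S.4}
$$

$$
H^*_{n,k}-1=(H_k-1)+(H_k'-1)+O(k^{-2/3}). \tag{S.5}
$$

*For both the sample and the resample, $\log(G_j/j)=O(j^{-2/5})$ and $H_{n,k}-1=O(k^{-2/5})$ almost surely. Further, uniformly in $3\le l<n$,*

$$
\max_{l\le k<n}|H_{n,k}-1|\log k=O_P(l^{-1/2}\log l),\qquad \max_{l\le j\le n}|\log(G_j/j)|=O_P(l^{-1/2}). \tag{S.6}
$$

*Proof.* Almost surely, $\Gamma_j-j$ and $\Gamma_j'-j$ are $O(j^{0.55})$. Hence $N:=N_{n,j}$ satisfies

$$
N-j=O(j^{0.55})+O(jn^{-0.45})=O(j^{0.55}).
$$

Bernstein's inequality and the Borel–Cantelli lemma give

$$
\max_{|i-j|\le j^{0.6}}|\Gamma_i-\Gamma_j-(i-j)|=O(j^{1/3})\quad\text{almost surely}.
$$

It follows that $\log(\Gamma_N/N)=\log(\Gamma_j/j)+O(j^{-2/3})$ for large $j$. Also, $\log N=\log(n\Gamma'_j/\Gamma'_{n+1})+O(1/j)$. For each of the finitely many remaining $j$, all terms in (S.4) are bounded in $n$. This proves (S.4).

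Now subtract the average of (S.4) over $j\le k$ from its value at $j=k+1$. Since $k^{-1}\sum_{i\le k}\log\{(k+1)/i\}=1+O(k^{-2/3})$, we obtain (S.5). The remaining almost sure bounds follow from the law of the iterated logarithm. The bounds (S.6) follow from Theorem A.2 with $\omega_k=k^{-1}\log k$ and $\omega_k=k^{-1}$. □

Put $s_n=\kappa\Gamma_{n+1}^\gamma$ and $c_{n,k}=X_{n-k+\iota,n}k^{\hat\gamma_k}/s_n$, so that $q_k(j)=s_nc_{n,k}j^{-\hat\gamma_k}$.

**Lemma A.2.** *The following statements hold almost surely.*

*(i) For the sample and the resample, $\max_{j\le T}|X_{n-j,n}/s_n-a_j|\to0$. Hence $D_n(k)/s_n\to\Delta(c,g)$ along any sequence on which $(c_{n,k},\hat\gamma_k)\to(c,g)\in(0,\infty)^2$. For the sample and fixed $k$, $(c_{n,k},\hat\gamma_k)\to(c_k,g_k)$.*

*(ii) Let $l_n\to\infty$ and let $j$ be fixed. For the sample and the resample, uniformly in $l_n\le k\le\tau n$,*

$$
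\hat\gamma_k-\gamma=\gamma(H_{n,k}-1)+b_k\{1+o(1)\}, \tag{S.7}
$$

$$
\log(c_{n,k}j^{\gamma-\hat\gamma_k})=\gamma(H_{n,k}-1)\log(k/j)+\gamma\log(k/G_{k+1-\iota})+\{1+o(1)\}b_k\log k. \tag{S.8}
$$

*If also $np_n=o(l_n)$, then*

$$
e_k=\gamma(H_{n,k}-1)+b_k\{1+o(1)\}+o(1)\log\{k\Gamma_{n+1}/(nG_{k+1})\}. \tag{S.9}
$$

*Proof.* For large $n$ we have $\Gamma_{n+1}/G_{T+1}>t_0$. Thus (S.1) gives

$$
X_{n-i+1,n}=s_nG_i^{-\gamma}e^{\psi_i},\qquad \psi_i=\psi(\Gamma_{n+1}/G_i)\qquad(i\le T+1).
$$

The same formula holds for $i\le\tau n+1$. For fixed $i$, we have $\psi_i\to0$, and $N_{n,i}=\lceil\Gamma_i'\rceil$ eventually. This gives the convergence in (i) for fixed $j$ and $k$. It is uniform in $j\le T$ because both sequences are positive and nonincreasing, and $a_j\to0$. The statement about $D_n$ follows because $T\to\infty$ and $(c,g)\mapsto(cj^{-g})_{j\ge1}$ is continuous in the supremum norm.

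For (ii), we claim that along every sequence $k\to\infty$ with $k\le\tau n$,

$$
k^{-1}\sum_{i\le k}\psi_i-\psi_{k+1}\sim b_k,\qquad \max_{i\le k+1}|\psi_i|+\sup_{t\ge n/k}|\psi(t)|=O(|b_k|). \tag{S.10}
$$

By passing to subsequences, we may assume that $k/n\to u\in[0,\tau]$. By Lemma A.1, $\Gamma_{n+1}/G_{\lceil ky\rceil}\sim n/(ky)$ for each $y\in(0,1]$. Further, $\Gamma_{n+1}/G_i\ge\Gamma_{n+1}/G_{k+1}\sim n/k$ for $i\le k+1$.

If $u>0$, then (S.10) follows by dominated convergence, since $\psi$ is bounded and continuous on $[t_0,\infty)$ and $\beta(u)\neq0$. If $u=0$, then $\psi_{\lceil ky\rceil}/\psi(n/k)\to y^{-\rho}$ boundedly, and (S.10) follows from (S.2).

Equations (S.7)–(S.9) now follow from the identities

$$
\begin{aligned}
\hat\gamma_k&=\gamma H_{n,k}+k^{-1}\textstyle\sum_{i\le k}\psi_i-\psi_{k+1},\\
\log(c_{n,k}j^{\gamma-\hat\gamma_k})&=(\hat\gamma_k-\gamma)\log(k/j)+\gamma\log(k/G_{k+1-\iota})+\psi_{k+1-\iota},\\
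\log(\hat x_k/x_{p_n})&=(\hat\gamma_k-\gamma)\log d_k+\gamma\log\{k\Gamma_{n+1}/(nG_{k+1})\}+\psi_{k+1}-\psi(1/p_n),
\end{aligned}
$$

where $d_k\to\infty$ in the last line. □

**Lemma A.3.** *Almost surely, (i) and (ii) hold for the sample and the resample, and (iii) holds for the sample.*

*(i) The index $J$ exists and is unique. If $(c,g)$ is sufficiently close to $(1,\gamma)$, then $\Delta(c,g)=S(a_J-cJ^{-g})$. If $(c_{n,k},\hat\gamma_k)$ is sufficiently close to $(1,\gamma)$ and $n$ is large, then the maximum in (1) is attained only at $J$, and*

$$
D_n(k)=S\{X_{n-J,n}-q_k(J)\}. \tag{S.11}
$$

*(ii) The function $\Delta(\cdot,\gamma)$ is strictly decreasing on $[0,C]$ and strictly increasing on $[C,\infty)$, where $0<C<\infty$. The sign of $\log C$ is $S$.*

*(iii) For fixed $k_1$, the minimizer $K$ exists and is unique. Further, $g_K\ne\gamma$, $\Delta(c_K,g_K)<\Delta(1,\gamma)$, and $\Delta(c_K,g_K)\ne\Delta(C,\gamma)$.*

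*Proof.* (i) For $j\ne j'$, the equation $\Gamma_i^{-\gamma}-j^{-\gamma}=\pm(\Gamma_{i'}^{-\gamma}-j'^{-\gamma})$ has probability zero, whether or not $i=i'$. Thus the numbers $|a_j-j^{-\gamma}|$ are distinct; for the resample, condition on $\{\Gamma_j'\}$. They tend to zero, so the largest exceeds all the others by a positive margin. The assertions follow from Lemma A.2(i).

(ii) Write $\Delta(\cdot,\gamma)=\max(\Delta^+,\Delta^-)$, where

$$
\Delta^\pm(c)=\sup_j\{\pm(a_j-cj^{-\gamma})\}\ge0.
$$

These functions are continuous, and a positive supremum is attained. Hence $\Delta^+$ is nonincreasing, $\Delta^-$ is nondecreasing, and each is strictly monotone where it is positive. We have $\Delta^+(0)=a_1>0=\Delta^-(0)$, and $\Delta^-(c)\to\infty$ as $c\to\infty$.

The two functions cannot vanish together, since that would require $a_1=2^\gamma a_2$. They therefore cross at a unique point $C$, where both are positive. Finally, $S=1$ if and only if $\Delta^+(1)>\Delta^-(1)$, that is, $C>1$. Similarly, $S=-1$ if and only if $C<1$.

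(iii) We have $(c_k,g_k)\to(1,\gamma)$. By (i), for large $k$,

$$
\Delta(c_k,g_k)=\Delta(1,\gamma)-SJ^{-\gamma}(e^{y_k}-1),\qquad y_k=\gamma(H_k-1)\log(k/J)+\gamma\log(k/\Gamma_{k+1-\iota}).
$$

By the law of the iterated logarithm, the last term of $y_k$ is $O\{(k^{-1}\log\log k)^{1/2}\}$, whereas $H_k-1$ reaches this order infinitely often with each sign. Thus $y_k$ takes each sign infinitely often. The infimum of $\Delta(c_k,g_k)$ is therefore smaller than its limit $\Delta(1,\gamma)$, and so it is attained. Each $g_k$ has a density, and hence differs from $\gamma$.

It remains to exclude ties. Call a product of real powers of finitely many $\Gamma_i$ a monomial. A nontrivial linear combination of distinct monomials is a nonzero real-analytic function of a vector that has a density. Such a combination is almost surely nonzero. Let $f_{k,j}=a_j-c_kj^{-g_k}$, and note that

$$
c_kj^{-g_k}=\Gamma_{k+1-\iota}^{-\gamma}\prod_{i\le k}(\Gamma_{k+1}/\Gamma_i)^{(\gamma/k)\log(k/j)}.
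$$

If $j\ne k$, this monomial involves $\Gamma_1$ and $\Gamma_{k+1}$, but no later variable. The exponents do not cancel because $\log(k/j)\notin\{0,\pm1\}$. If $j=k$, then $f_{k,k}$ is zero for $\iota=0$, and is $\Gamma_{k+1}^{-\gamma}-\Gamma_k^{-\gamma}$ for $\iota=1$.

Thus every nonzero $f_{k,j}$ is a difference of two distinct monomials, and this pair of monomials determines $k$. Since $\Delta(c_k,g_k)$ equals one of the nonzero $|f_{k,j}|$, the numbers $\Delta(c_k,g_k)$ are almost surely distinct.

By the proof of (ii), there are indices $i\neq j$ with $a_j-Cj^{-\gamma}=Ci^{-\gamma}-a_i=\Delta(C,\gamma)$. Hence

$$
\Delta(C,\gamma)=(j^\gamma a_j-i^\gamma a_i)/(j^\gamma+i^\gamma).
$$

The coefficients in this combination have modulus less than one. It therefore differs almost surely from each of the countably many $|f_{k,j'}|$. □

**Lemma A.4.** *Let $k_1$ be fixed. For each $s\in\{-1,1\}$,*

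$$
P\{S=s,\ \Delta(C,\gamma)<\Delta(c_K,g_K)\}>0.
$$

*If $k_1\ge2$ and $s=1$, this probability tends to $1-2/e$ as $\gamma\to\infty$.*

*Proof.* We construct a configuration in the event by Chebyshev's alternation argument, and then perturb it. Fix $c>0$ with $s\log c>0$. For small $\delta>0$, there is a strictly decreasing positive sequence $a^0_j$ such that

$$
a_j^0=cj^{-\gamma}+(-1)^{j+1}\delta\quad(j\le3),\qquad \sup_j|a_j^0-cj^{-\gamma}|=\delta,\qquad a_j^0=(j+1)^{-\gamma}\ \text{for large }j.
$$

To obtain it, follow $cj^{-\gamma}$ from $j=4$ until it falls below $\delta$, and then join the sequence $(j+1)^{-\gamma}$ monotonically.

Put $x_{j+1}=(a^0_j)^{-1/\gamma}$, and consider the quantities of Section 2 of the main text with $x_j$ in place of $\Gamma_j$. Choose $x_1\in(0,x_2)$ so that $g_k\ne\gamma$ for all $k$; this excludes only countably many values.

For this configuration, $\Delta(c,\gamma)=\delta$. Suppose that $\Delta(c',g')\le\delta$. Then $\log\{c'j^{-g'}/(cj^{-\gamma})\}$ is nonnegative at $j=1,3$ and nonpositive at $j=2$. Being affine in $\log j$, it vanishes identically, so that $(c',g')=(c,\gamma)$. Since $(c_k,g_k)\ne(c,\gamma)$ for all $k$, and $(c_k,g_k)\to(1,\gamma)\ne(c,\gamma)$, we conclude that

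$$
\Delta(c,\gamma)<\inf_{k\ge k_1}\Delta(c_k,g_k)\le\Delta(1,\gamma). \tag{S.12}
$$

Now suppose that $\sup_j j^{-2/3}|\Gamma_j-x_j|\le\epsilon$, with $\epsilon$ small. Then $\log(\Gamma_j/x_j)=O(\epsilon j^{-1/3})$. Thus $a_j$, $g_k$ and $\log c_k$ differ from their values at $x$ by $O(\epsilon)$, uniformly in $j$ and $k$. Hence (S.12) holds also for $\{\Gamma_j\}$. By Lemma A.3(ii), it implies that $S=s$ and $\Delta(C,\gamma)<\Delta(c_K,g_K)$.

This neighbourhood of $x$ has positive probability. Indeed, for large $N$ it contains the intersection of the independent events

$$
\Big\{\max_{j\le N}|\Gamma_j-x_j|\le\epsilon/2\Big\},\qquad\Big\{\sup_{j>N}j^{-2/3}|\Gamma_j-\Gamma_N-(j-N)|\le\epsilon/2\Big\}.
$$

The first has positive probability, and the probability of the second tends to one as $N\to\infty$.

For the last assertion, write $c_k/a_1=h_k^\gamma$, where $h_k=\Gamma_2k^{H_k}/\Gamma_{k+1-\iota}$ does not depend on $\gamma$. Almost surely, $h_k\ne1$ for $k\ge2$ and $h_k\to\Gamma_2\ne1$. Thus, as $\gamma\to\infty$,

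$$
\liminf\frac{\Delta(c_K,g_K)}{a_1}\ge1,\qquad \frac{\Delta(C,\gamma)}{a_1}\le\frac{\Delta(a_1,\gamma)}{a_1}\le\max\{(\Gamma_2/\Gamma_3)^\gamma,\,2^{-\gamma}\}\to0.
$$

In particular, $C/a_1\to1$, so that $S$ is eventually the sign of $1-\Gamma_2$. Finally, $P(\Gamma_2<1)=1-2/e$. □

For the next two lemmas, suppose that the search is narrow or wide. Let $\mathcal C=\{1\}$ in the narrow case and $\mathcal C=\{c>0:\sigma\log c\ge0\}$ in the wide case. Let $C_0$ minimize $\Delta(\cdot,\gamma)$ over $\mathcal C$. By Lemma A.3(ii), $C_0=C\ne1$ if the search is wide and $S=\sigma$, and $C_0=1$ otherwise.

**Lemma A.5.** *Almost surely, for the sample and the resample,*

$$
\limsup_n D_n(\hat k)/s_n\le\Delta(C_0,\gamma). \tag{S.13}
$$

*Along any subsequence on which $\hat k\to\infty$, we have $(c_{n,\hat k},\hat\gamma_{\hat k})\to(C_0,\gamma)$. If $C_0\ne1$, then (3) also holds along that subsequence.*

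*Proof.* Suppose that $k\to\infty$ and $b_k\log k\to\lambda\in\mathbb R$. By Lemmas A.1 and A.2,

$$
(c_{n,k},\hat\gamma_k)\to(e^\lambda,\gamma),\qquad D_n(k)/s_n\to\Delta(e^\lambda,\gamma). \tag{S.14}
$$

For $k\in[k_1,k_2]$, any such limit satisfies $e^\lambda\in\mathcal C$. This follows from (S.3) in the narrow case, and from the sign of $\beta$ in the wide case.

Conversely, every point of $\mathcal C$ is reached by some sequence in $[k_1,k_2]$. In the narrow case take $k=k_2$. In the wide case, $k=\max(k_1,\lceil\log n\rceil)$ gives $\lambda=0$. For $\sigma\lambda>0$, choose $u_n$ with $\beta(u_n)=\lambda/\log n$, and take $k=\lceil nu_n\rceil$. By regular variation, $u_n=(\log n)^{1/\rho+o(1)}$. Hence $\log k\sim\log n$ and $k_1\le k\le k_2$ for large $n$. This proves (S.13).

Now suppose that $\hat k\to\infty$, and pass to a further subsequence on which $b_{\hat k}\log\hat k\to\lambda\in[-\infty,\infty]$. We first exclude the infinite values, using (S.8) and the term $j=1$ in (1).

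If $\lambda=\infty$, then $c_{n,\hat k}\to\infty$ and $D_n(\hat k)/s_n\to\infty$. If $\lambda=-\infty$, then the search is wide, $\sigma=-1$, and $c_{n,\hat k}\to0$. In that case $C_0=\min(C,1)$, and

$$
\liminf D_n(\hat k)/s_n\ge a_1=\Delta(0,\gamma)>\Delta(C_0,\gamma).
$$

Both possibilities contradict (S.13). Thus $\lambda$ is finite, and (S.13) and (S.14) force $e^\lambda=C_0$.

Finally, let $C_0=C\ne1$. Then $b_{\hat k}\to0$, so that $\hat k/n\to0$, while $|b_{\hat k}|\log n$ is bounded away from zero. By regular variation, $\log\hat k\sim\log n$. The first two assertions in (3) follow. The third follows from (S.9), because the terms other than $b_{\hat k}\{1+o(1)\}$ are $O(\hat k^{-2/5})$. □

**Lemma A.6.** *Let $k_1\to\infty$. Put $v=1$ for the sample and $v=2$ for the resample. Then, conditionally on $\mathcal E$,*

$$
(S,\ k_1/\hat k,\ \hat k^{1/2}e_{\hat k}/\gamma)\to(S,\ V,\ v^{1/2}SR)\quad\text{in distribution},
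$$

*where $(V,R)$ is as in Theorem 2 and is independent of $S$.*

*Proof.* Define

$$
Z_n(t)=k_1^{1/2}(H_{n,\lfloor k_1t\rfloor}-1),\qquad Y_n(k)=\frac{Sk_1^{1/2}}{\gamma\log k_1}\log(c_{n,k}J^{\gamma-\hat\gamma_k}).
$$

The quantity $Y_n(k)$ is a strictly increasing function of $Sq_k(J)$. Fix $M>1$, and note that $Mk_1\le k_2$ for large $n$.

*Reduction to a maximization.* On $\mathcal E$ we have $C_0=1$. By Lemmas A.2 and A.5, $(c_{n,k},\hat\gamma_k)\to(1,\gamma)$ at $k=\hat k$, and also uniformly for $k_1\le k\le Mk_1$. Thus (S.11) holds at all these values of $k$. Almost surely on $\mathcal E$, for large $n$,

$$
Y_n(\hat k)\ge\max_{k_1\le k\le Mk_1}Y_n(k). \tag{S.15}
$$

*Values of $k$ of order $k_1$.* By (A.3), $k_1^{1/2}b_k\to0$ uniformly for $k\le Mk_1$. Hence (S.6), (S.8) and (S.9) give, uniformly for $k_1\le k\le Mk_1$,

$$
Y_n(k)=SZ_n(k/k_1)+o_P(1),\qquad k_1^{1/2}e_k/\gamma=Z_n(k/k_1)+o_P(1). \tag{S.16}
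$$

By Theorem A.1, together with (S.5) for the resample, $(S,SZ_n)$ converges weakly to $(S,v^{1/2}W(t)/t)$. Here $W$ is a Brownian motion independent of $S$; we have used the symmetry of $W$ to absorb the sign.

*Larger values of $k$.* Consider the contribution to $Y_n(k)$ of the last term in (S.8). For a narrow search, it is uniformly $o(1)$ by (S.3). For a wide search, it is eventually negative on $\mathcal E$, because $Sb_k<0$. The other two terms are bounded by (S.6) with $l=\lfloor Mk_1\rfloor$, and

$$
\frac{l^{-1/2}\log l}{k_1^{-1/2}\log k_1}\to M^{-1/2}.
$$

Therefore, for every $\epsilon>0$,

$$
\lim_{M\to\infty}\limsup_n P\Big\{\mathcal E,\ \max_{Mk_1<k\le k_2}Y_n(k)>\epsilon\Big\}=0. \tag{S.17}
$$

*The limit.* By time inversion, $W(t)/t=\widetilde W(1/t)$ for a standard Brownian motion $\widetilde W$. Its maximum $Y$ over $t\ge1$ is positive, and is attained only at $t=1/V$, with $(V,Y)$ as in Theorem A.3. Since $Y>0$, relations (S.15)–(S.17) show that $\hat k/k_1$ is tight on $\mathcal E$.

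On $[1,M]$, the location and value of the maximum are continuous functionals at continuous paths with a unique maximizer. Letting first $n\to\infty$ and then $M\to\infty$, we obtain, conditionally on $\mathcal E$,

$$
\{S,\ k_1/\hat k,\ SZ_n(\hat k/k_1)\}\to(S,\ V,\ v^{1/2}Y).
$$

The lemma follows from the second relation in (S.16) and $R=Y/V^{1/2}$. □

## 4 Proofs of Theorems

We use the following fact about percentile intervals. For a bootstrap statistic $\hat\theta^*$, put $\pi_n=P^*(\hat\theta^*\le\theta)$ and $\pi_n^-=P^*(\hat\theta^*<\theta)$. If $I$ is the interval between its quantiles at levels $\alpha_1<\alpha_2$, then

$$
\{\alpha_1<\pi_n,\ \pi_n^-<\alpha_2\}\subseteq\{\theta\in I\}\subseteq\{\alpha_1\le\pi_n,\ \pi_n^-\le\alpha_2\}. \tag{S.18}
$$

In the construction (2), $P^*$ is also the probability conditional on $\{\Gamma_j\}$. Whenever $d_k>1$, the sign of $e_k^*$ is that of $\hat\theta_k^*-\theta$.

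### 4.1 Proof of Theorem 1

By Lemmas A.2(i) and A.5, almost surely,

$$
\limsup_n D_n(\hat k)/s_n\le\min\{\Delta(c_K,g_K),\ \Delta(C_0,\gamma)\}.
$$

The two numbers on the right are different, by Lemma A.3(iii). Every subsequence has a further subsequence on which $\hat k$ is constant or tends to infinity.

If $\hat k=k$ is constant, the criterion converges to $\Delta(c_k,g_k)$. This forces $k=K$ and $\Delta(c_K,g_K)<\Delta(C_0,\gamma)$. If $\hat k\to\infty$, the criterion converges to $\Delta(C_0,\gamma)$ by Lemma A.5, and this forces the opposite inequality.

Since $\Delta(c_K,g_K)<\Delta(1,\gamma)$, the opposite inequality holds exactly when the search is wide and $B$ occurs. In all other cases, $\hat k=K$ eventually and $\hat\gamma_{\hat k}\to g_K\neq\gamma$. On $B$, Lemma A.5 gives (3). Lemma A.4 with $s=\sigma$ gives $P(B)>0$, and with $s=-\sigma$ it gives $P(B)<1$. This proves (a) and (b).

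For (c), apply (S.9) to the resample at the value $\hat k$ selected from the sample. Wherever (3) holds, we obtain $e^*_{\hat k}\log n\to\log C$ almost surely. By dominated convergence, $P^*(\sigma e^*_{\hat k}>0)\to1$ there. Thus $\pi_n$ and $\pi_n^-$ both tend to $0$ or both tend to $1$. By (S.18), $\theta\notin I(\alpha)$ for all large $n$, almost surely on $B$. □

### 4.2 Proofs of Theorems 2 and 3

Theorem 2 is Lemma A.6 on $\mathcal E$. Outside $\mathcal E$ it follows from Lemma A.5, because $\hat k\ge k_1\to\infty$ and $C_0=C\ne1$. Lemma A.4 shows that both values of $S$ have positive probability.

We turn to Theorem 3. Outside $\mathcal E$, the argument for Theorem 1(c) shows that $I(\alpha)$ eventually misses $\theta$. On $\mathcal E$, use (S.5), (S.6) and (S.9) to obtain

$$
k^{1/2}(e_k^*-e_k)/\gamma=k^{1/2}(H_k'-1)+o_P(1),
$$

uniformly for $k_1\le k\le Mk_1$. Since $\hat k/k_1$ is tight on $\mathcal E$, the same relation holds at $k=\hat k$.

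The sequence $\{H'_k\}$ is independent of the sample, and $\hat k\to\infty$. Markov's inequality for the remainder and the central limit theorem now give, in probability on $\mathcal E$,

$$
\sup_x\big|P^*\{\hat k^{1/2}(e^*_{\hat k}-e_{\hat k})/\gamma\le x\}-\Phi(x)\big|\to0. \tag{S.19}
$$

Thus $\pi_n$ and $\pi_n^-$ are both equal to $\Phi(-\hat k^{1/2}e_{\hat k}/\gamma)+o_P(1)$. By Theorem 2, conditionally on $\mathcal E$,

$$
(S,\pi_n,\pi_n^-)\to\{S,\ \Phi(-SR),\ \Phi(-SR)\}\quad\text{in distribution}. \tag{S.20}
$$

By (S.18), the conditional coverage tends to $P(R\le z)=1-\exp(-z^2/2)$. □

### 4.3 Proof of Theorem 4

Apply Lemmas A.5 and A.6 to the resample. On $\mathcal E^*$, the variable $S^*(\hat k^*)^{1/2}e^*_{\hat k^*}/\gamma$ converges in distribution to $2^{1/2}R$, which is positive. Outside $\mathcal E^*$, we have $e^*_{\hat k^*}\log n\to\log C^*$, and $\log C^*$ has sign $S^*$. Consequently,

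$$
P(S^*e^*_{\hat k^*}\le0)\to0.
$$

Define $\pi_n$ and $\pi_n^-$ from $\hat\theta^*_{\hat k^*}$. Each of $E|\pi_n-w|$ and $E|\pi_n^--w|$ is at most the probability in the last display. Thus both variables converge to $w$ in probability. By (S.18),

$$
P(\alpha/2<w<1-\alpha/2)\le\liminf_nP\{\theta\in I_r(\alpha)\}\le\limsup_nP\{\theta\in I_r(\alpha)\}\le P(\alpha/2\le w\le1-\alpha/2).
$$

This proves the limit when $w$ has no atom at the two endpoints.

For the upper bound, suppose that $\Gamma_1\ge2^{1/\gamma}$. Then $a_j^*\le1/2$ for every $j$ and every resample, and therefore

$$
a_j^*-j^{-\gamma}<1/2\le1-a_1^*\qquad(j\ge1).
$$

The residual of largest absolute value is thus negative, so that $S^*=-1$ and $w=1$. The event $\{\Gamma_1\ge2^{1/\gamma}\}$ has probability $\exp(-2^{1/\gamma})$. □

### 4.4 Proof of Proposition 1

For a narrow search, $P(\mathcal E)=1$. Since $\Phi^{-1}(1-\alpha'/2)=(-2\log\alpha)^{1/2}$, the assertion about $I(\alpha')$ follows from Theorem 3.

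By Lemmas A.3(i) and A.5, $\hat S=S$ for all large $n$, almost surely. By (S.18) and (S.20), the coverage of $I_s(\alpha)$ tends to $P(r_1\le R\le r_2)=1-\alpha$. For either value of $S$, misses on the two sides correspond in the limit to $\{R<r_1\}$ and $\{R>r_2\}$, and each of these events has probability $\alpha/2$.

The lengths in Section 4 of the main text follow from (S.19). They are $2z$, $2(-2\log\alpha)^{1/2}$, and $r_2-r_1$, respectively. □
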